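# A SHORT PROOF OF DEPTH SEPARATION FOR NONLINEAR STATE-SPACE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recurrent state can store an entire input sequence, yet Anonymous (2026) proved that norm-constrained state-space models (SSMs) of constant depth cannot approximate balanced-tree parity targets at any width. In this paper, we give a simpler proof of that theorem, with the same hypotheses and constants. It is one induction on scalar functions followed by a correlation estimate. It uses only Taylor's theorem, the triangle and Cauchy–Schwarz inequalities, and the orthonormality of parities. Changing one estimate in the proof raises the depth lower bound for sequences of length $n$ from order $\log\log n$ to order $\sqrt{\log n}$. An explicit construction shows that this order is optimal.

## 1 INTRODUCTION

Deep SSMs alternate linear recurrences, which move information through time, with nonlinear maps, which combine it. How many such layers are needed to form an interaction among many inputs?

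Ren et al. (2026) studied this question for feedforward networks with controlled spectral norms, using a sum of parities arranged in a binary tree as the target. Anonymous (2026) treated SSMs. The main theorem of that paper, its Theorem 1, gives a constant approximation error at every fixed depth, uniformly in the state dimension and the width.

The original proof is the simplest one we know of in the literature. It collects the effects of all single-bit flips in a matrix. At each activation it splits off a matrix of Taylor remainders and bounds its operator norm by the Schur test. It propagates this bound through the recurrence and then through the readout. Finally, it expands the output in the Fourier basis and applies the total-influence identity.

We keep the plan of bounding sensitivity to bit flips, but carry it out one scalar function at a time. Call a unit linear functional of a hidden state a *probe*. The linear part of a probe's response to a flip comes from probes of the preceding layer. Its Taylor error is controlled by the inputs of single neurons, and these are also probes, up to scale and shift. The scalar bound wanted for the output therefore serves as its own induction hypothesis.

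Our results are the following.

**Constant-Depth Lower Bound:** We prove the theorem at full strength in about a page (Appendix A.1). One Cauchy–Schwarz inequality for a single flip replaces the remainder matrix and the Schur test. The readout is an ordinary step of the induction, and the model is never expanded in the Fourier basis.

**Lower Bound for Growing Depth:** One factor in our recursion is merely a Lipschitz constant. Estimating it as such shows that depth $\Omega(\sqrt{\log n})$ is necessary.

**Matching Upper Bound:** Depth $O(\sqrt{\log n})$ suffices for exact representation with a constant norm budget. Logarithmic depth, whose necessity Anonymous (2026) left open, is thus not necessary in this model class.

The first result does not depend on the other two.

## 2 RELATED WORK

**State-Space Models** Structured and selective SSMs were developed by Gu et al. (2021) and Gu & Dao (2023). Our model, targets and assumptions come from Anonymous (2026), as does the strategy of bounding sensitivity layer by layer. By duality, our largest probe sensitivity equals the operator norm tracked there. The simplification lies in how this quantity is propagated and then used.

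**Deep Networks** Anonymous (2026) attributes the use of a dimension-free Taylor estimate to Ren et al. (2026, Lemma B.2). Our Cauchy–Schwarz step is the elementary mechanism behind classical norm bounds for entrywise products (Horn & Johnson, 1991, Chapter 5). Our correlation estimate is a dual form of the standard fact that small total influence forces low-degree concentration (O'Donnell, 2014, Chapter 3). Bounding a Lipschitz constant by a product of layer norms is also standard (Szegedy et al., 2014). We prove what we need of each.

**Depth Separation** Eldan & Shamir (2016) and Telgarsky (2016) proved separations in terms of width. The lower bound of Ren et al. (2026) uses Chebyshev approximation and requires analytic activations and polynomial width. Zhu & Ren (2027) represent parity with a bounded Lipschitz constant by averaging a periodic function over the rows of a Hadamard matrix. Our upper bound iterates this device after amplifying the input. It also borrows the shift register and the paired units $\sigma(u)\pm\sigma(-u)$ from Anonymous (2026).

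## 3 PROBLEM FORMULATION

### 3.1 Deep Nonlinear State-Space Models

Let $n=2^q$ with $q\ge1$, and let $x=(x(1),\dots,x(n))$ be uniform on $\{-1,+1\}^n$. An SSM of depth $L$ has states $h_\ell(t)\in\mathbb R^m$, with $h_\ell(0)=0$ and

$$
\begin{aligned}
h_1(t)&=A_1h_1(t-1)+B_1x(t),\\
h_\ell(t)&=A_\ell h_\ell(t-1)+B_\ell f_\ell(h_{\ell-1}(t)),\qquad 2\le\ell\le L,\\
y(t)&=C^\top g(h_L(t)).
\end{aligned}\tag{1}
$$

The nonlinear maps have $d$ hidden units and coordinatewise activations:

$$
f_\ell(z)=V_\ell\,\sigma_\ell(U_\ell z+b_\ell)+c_\ell,\qquad g(z)=V_g\,\sigma_g(U_gz+b_g)+c_g .
$$

The model computes the scalar function $Y(x)=y(n)$.

### 3.2 Hierarchical Target Class

The parities $\chi_S(x)=\prod_{i\in S}x(i)$ are orthonormal for the inner product $\langle f,f'\rangle=\mathbb E[ff']$. The *blocks of level $r$* are the intervals $\{(j-1)2^r+1,\dots,j2^r\}$ with $1\le j\le n/2^r$. The class $\mathcal F_n$ consists of the functions

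$$
F=\sum_S a_S\chi_S,\qquad a_S=\pm\sqrt{\frac{|S|}{qn}},\tag{2}
$$

where $S$ ranges over the blocks of levels $1,\dots,q$ and the signs are arbitrary. The squared coefficients at each level sum to $1/q$, so $\|F\|_{L^2}=1$.

## 4 DEPTH SEPARATION

### 4.1 Assumptions and Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Fix $K,M\ge1$.

**Assumption A1:** The matrices $\mathcal R_t=[A_1^{t-1}B_1\ \cdots\ A_1B_1\ \ B_1]$ satisfy $\|\mathcal R_t\|\le K$ for $1\le t\le n$.

**Assumption A2:** For $2\le\ell\le L$, both $\sum_{k=0}^{n-1}\|A_\ell^kB_\ell V_\ell\|$ and $\|U_\ell\|$ are at most $K$.

**Assumption A3:** Both $\|U_g\|$ and $\|V_g^\top C\|$ are at most $K$.

**Assumption A4:** Each activation is $C^2$, with $|\sigma'|\le M$ and $|\sigma''|\le M$ on $\mathbb R$.

Let $\mathcal N_n(L_0,K,M)$ denote the set of outputs of such models with depth $L\le L_0$ and any finite $m,d$. Put

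$$
\Psi(r)=MK^2r+\tfrac12MK^3r^2,\qquad R_0=\Psi^{\circ L_0}(2K),
$$

where $\Psi^{\circ L_0}$ is the $L_0$-fold composition.

### 4.2 Lower Bound for Constant Depth

**Theorem 1** (Anonymous, 2026, Theorem 1)**.** *For all $L_0,q\ge1$, $F\in\mathcal F_n$ and $Y\in\mathcal N_n(L_0,K,M)$,*

$$
\|F-Y\|_{L^2}\ \ge\ \left(\sqrt{\frac{q-\lceil q/2\rceil+1}{q}}-\frac{R_0}{2n^{1/4}}\right)_+\ \ge\ \left(\frac1{\sqrt2}-\frac{R_0}{2n^{1/4}}\right)_+ ,\tag{3}
$$

*where $a_+=\max\{a,0\}$. Consequently, if $n\ge4R_0^4$, then*

$$
\inf_{Y\in\mathcal N_n(L_0,K,M)}\mathbb E|F-Y|^2\ge\tfrac18 .\tag{4}
$$

The proof is in Appendix A.1. It shows that the squared changes of $Y$ under the $n$ single-bit flips sum to at most $R_0^2$. A long parity changes sign whenever one of its many inputs is flipped, so it can have little correlation with such a function.

### 4.3 Lower Bound for Growing Depth

Since $\Psi(2K)\ge4$ and $\Psi(r)\ge r^2/2$, we have $R_0\ge2^{2^{L_0-1}}$. Theorem 1 therefore excludes only depths up to order $\log\log n$. Our recursion gives more.

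**Theorem 2** (Improved dependence on depth)**.** *Theorem 1 remains true with $R_0$ replaced by*

$$
R_1=(2MK^2)^{(L_0+1)(L_0+2)/2}.
$$

*In particular, for fixed $K$ and $M$, mean-squared error below $1/8$ requires depth $\Omega(\sqrt{\log n})$.*

The proof is in Appendix A.2.

### 4.4 Exact Representation with Matching Depth

**Theorem 3** (Matching upper bound)**.** *Let $\kappa=\lceil\sqrt q\,\rceil$. Every $F\in\mathcal F_n$ belongs to $\mathcal N_n(2\kappa,\pi,1)$. One may take $m=n+1$, $d=2(\kappa n+1)$ and the single activation $\sigma(u)=(u+\cos u)/2$.*

The proof is in Appendix A.3. The first $\kappa$ nonlinear maps only amplify the input. At the larger amplitude, each later map can climb $\kappa$ levels of the tree with bounded norms.

For fixed $K\ge\pi$ and $M\ge1$, the least depth that achieves mean-squared error below $1/8$ is thus $\Theta(\sqrt{\log n})$. This includes the budget $K=7$, $M=1$ of the logarithmic-depth construction in Anonymous (2026).

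## 5 CONCLUSION

The constant-depth lower bound for nonlinear SSMs follows from one induction on scalar probes and one correlation estimate. The same induction gives the optimal order of depth for the balanced-tree targets.

Two limitations remain. Theorem 3 uses an oscillating activation, which A4 permits, and we do not determine the optimal depth for softplus or $\tanh$. Our results also concern approximation only: we do not revisit the learning algorithm or the growing-norm constructions of Anonymous (2026).

## A DETAILED PROOFS

### A.1 Proof of Theorem 1

Let $x^{(i)}$ be $x$ with bit $i$ flipped, and write $\Delta_if=f(x^{(i)})-f(x)$. The *sensitivity* of a scalar function $f$ at $x$ is

$$
s(f)=\Big(\sum_{i=1}^n(\Delta_if)^2\Big)^{1/2}.
$$

It is a seminorm that vanishes on constants. Put $h_{L+1}=y$. A *probe of layer $\ell$* is a function $u\cdot h_\ell(t)$ with $\|u\|=1$ and $1\le t\le n$. In particular, $Y$ is a probe of layer $L+1$.

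**Proof strategy.** We bound the sensitivity of every probe, and then correlate $Y$ with the upper levels of the target.

*Proof.* **Step 1: Every probe has bounded sensitivity.** Fix $x$. Let $s_\ell$ be the largest sensitivity of a probe of layer $\ell$, and let $\lambda_\ell=\max_{i,t}\|\Delta_ih_\ell(t)\|$. Then $\lambda_\ell\le s_\ell$, because $\lambda_\ell$ is the largest change of a probe under one flip.

A probe of layer 1 is a linear form with coefficient vector $\mathcal R_t^\top u$, so A1 gives $s_1\le2K$. For $1\le\ell\le L$, unrolling (1) writes a probe of layer $\ell+1$ as

$$
\text{constant}+\sum_{\tau=1}^t v_\tau\cdot\sigma\big(Uh_\ell(\tau)+b\big),\qquad \sum_\tau\|v_\tau\|\le K,\quad\|U\|\le K.\tag{5}
$$

For $\ell<L$, the bounds come from A2, with $v_\tau=(A_{\ell+1}^{t-\tau}B_{\ell+1}V_{\ell+1})^\top u$. For $\ell=L$, they come from A3, with the single term $v_t=\pm V_g^\top C$.

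Consider one term $v\cdot\sigma(z)$ of (5), where $z=Uh_\ell(\tau)+b$. We have $\|\Delta_iz\|\le K\lambda_\ell$, and

$$
s(w\cdot z)\le Ks_\ell\|w\|\qquad\text{for every fixed vector } w.\tag{6}
$$

Take $w_a=v_a\sigma'(z_a(x))$. This vector is fixed because $x$ is, and $\|w\|\le M\|v\|$. For each flip $i$, Taylor's theorem and Cauchy–Schwarz give

$$
\begin{aligned}
|\Delta_i(v\cdot\sigma(z))|
&\le|\Delta_i(w\cdot z)|+\frac M2\sum_a|v_a|(\Delta_iz_a)^2\\
&\le|\Delta_i(w\cdot z)|+\frac{MK\lambda_\ell}2\Big(\sum_av_a^2(\Delta_iz_a)^2\Big)^{1/2}.
\end{aligned}
$$

Take Euclidean norms over $i$, and apply (6) to $w$ and to the coordinate vectors:

$$
s(v\cdot\sigma(z))\le s(w\cdot z)+\frac{MK\lambda_\ell}2\Big(\sum_av_a^2\,s(z_a)^2\Big)^{1/2}\le MKs_\ell\Big(1+\frac{K\lambda_\ell}2\Big)\|v\|.
$$

Summing over the terms of (5) and using $\lambda_\ell\le s_\ell$ yields

$$
s_{\ell+1}\le MK^2\Big(1+\frac{K\lambda_\ell}2\Big)s_\ell\le\Psi(s_\ell).\tag{7}
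$$

On $[0,\infty)$ the map $\Psi$ is increasing and satisfies $\Psi(r)\ge r$. Hence $s(Y)\le\Psi^{\circ L}(2K)\le R_0$ at every $x$.

**Step 2: Bounded sensitivity gives small correlation.** Let $G$ be the part of (2) at levels $r\ge\lceil q/2\rceil$. In this step, $S$ ranges over the blocks of those levels, so $|S|\ge\sqrt n$. Orthonormality gives

$$
\langle G,F\rangle=\|G\|_{L^2}^2=\frac{q-\lceil q/2\rceil+1}{q}\ge\frac12 .
$$

Share each term of $G$ equally among its coordinates by setting $G_i=\sum_{S\ni i}a_S\chi_S/|S|$. Then

$$
G=\sum_iG_i,\qquad\sum_i\|G_i\|_{L^2}^2=\sum_S\frac{a_S^2}{|S|}\le\frac{\|G\|_{L^2}^2}{\sqrt n}.
$$

Flipping bit $i$ preserves the uniform distribution and negates $G_i$, so $\langle G_i,\Delta_iY\rangle=-2\langle G_i,Y\rangle$. By Cauchy–Schwarz and Step 1,

$$
\langle G,Y\rangle=-\frac12\,\mathbb E\sum_iG_i\,\Delta_iY\le\frac{R_0\,\|G\|_{L^2}}{2n^{1/4}} .
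$$

Therefore

$$
\|F-Y\|_{L^2}\ge\frac{\langle G,F-Y\rangle}{\|G\|_{L^2}}\ge\|G\|_{L^2}-\frac{R_0}{2n^{1/4}}.
$$

Since the left side is nonnegative, (3) follows. If $n\ge4R_0^4$, the right side is at least $1/\sqrt2-1/(2\sqrt2)=1/\sqrt8$, which gives (4). ∎

### A.2 Proof of Theorem 2

*Proof.* Put $\gamma=MK^2$. The activations are $M$-Lipschitz, so (5) gives $\lambda_{\ell+1}\le\gamma\lambda_\ell$. Since $\lambda_1\le2K$, it follows that $K\lambda_\ell/2\le K^2\gamma^{\ell-1}\le\gamma^\ell$. The first inequality in (7) now gives

$$
s_{\ell+1}\le\gamma(1+\gamma^\ell)s_\ell\le(2\gamma)^{\ell+1}s_\ell .
$$

With $s_1\le2\gamma$, we obtain $s(Y)\le(2\gamma)^{1+2+\dots+(L+1)}\le R_1$ at every $x$. Step 2 of Appendix A.1 then applies with $R_1$ in place of $R_0$.

If a model of depth $L$ has mean-squared error below $1/8$, then $n<4R_1^4$ for $L_0=L$. Taking logarithms gives

$$
q<2+2(L+1)(L+2)\log_2(2MK^2),
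$$

so $L=\Omega(\sqrt q)$. ∎

### A.3 Proof of Theorem 3

*Proof.* **Step 1: Reduction to identity and cosine units.** The state consists of $n$ registers and one accumulator. Let $B_1=e_n$. Set $A_1e_{i+1}=e_i$ for $1\le i<n$ and $A_1e_1=A_1e_{n+1}=0$. Then $h_1(n)=(x,0)$. The columns of $\mathcal R_t$ are distinct basis vectors, so $\|\mathcal R_t\|=1$.

Take $A_\ell=0$ and $B_\ell=I$ for $\ell\ge2$, take $C=e_{n+1}$, and set all biases to zero. The output is then the accumulator after the $L$ maps $f_2,\dots,f_L,g$ have been applied to $(x,0)$. Assumptions A1–A3 hold with $K=\pi$ if each map has $\|U\|,\|V\|\le\pi$.

The activation $\sigma(u)=(u+\cos u)/2$ satisfies A4 with $M=1$, and

$$
\sigma(u)-\sigma(-u)=u,\qquad\sigma(u)+\sigma(-u)=\cos u .
$$

Consider a map $\tilde V\phi(\tilde Uz)$ in which each unit of $\phi$ is the identity or the cosine. It equals $V\sigma(Uz)$ with

$$
U=\begin{bmatrix}\tilde U\\-\tilde U\end{bmatrix},\qquad V=\begin{bmatrix}\tilde V&\tilde VD\end{bmatrix},
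$$

for a diagonal sign matrix $D$. This doubles the width and multiplies both norms by $\sqrt2$. It therefore suffices to build such maps with at most $\kappa n+1$ units and $\|\tilde U\|^2,\|\tilde V\|^2\le\pi^2/2$. Unused units receive zero weights.

**Step 2: Parity from a Hadamard matrix.** We use the device of Zhu & Ren (2027), with a cosine as the periodic function. For $p=2^k$ with $k\ge1$, let $H_p=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)^{\otimes k}$, so that $\|H_p\|^2=p$.

For $\xi\in\{-1,+1\}^p$, each entry of $H_p\xi$ is an even integer that changes by $\pm2$ when any one bit is flipped. Each entry of $\cos(\frac\pi2H_p\xi)$ is thus $\pm1$ and changes sign under every flip. Hence there is a fixed sign vector $\eta_p$ such that

$$
\cos\big(\tfrac\pi2H_p\xi\big)=\eta_p\prod_i\xi_i,\qquad\text{and so}\qquad\frac{\eta_p}{\sqrt p}\cdot\cos\big(\tfrac\pi2H_p\xi\big)=\sqrt p\,\prod_i\xi_i.\tag{8}
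$$

**Step 3: Climbing $\kappa$ levels with one map.** Say that the state is *at level $r$* if:

- its first $n/2^r$ registers hold $2^{\kappa/2}\chi_S$ for the blocks $S$ of level $r$;
- its accumulator holds the sum of the terms of (2) at levels at most $r$.

The first $\kappa$ maps use identity units with $\tilde U=I$ and $\tilde V=\sqrt2\,I$. They bring $(x,0)$ to level 0, whose blocks are the singletons.

Suppose the state is at level $r<q$. For each $1\le k\le\min\{\kappa,q-r\}$ and each block $S$ of level $r+k$, put $p_S=2^k$. Let $\xi_S$ list the parities of the $p_S$ level-$r$ blocks inside $S$. Create $p_S$ cosine units with inputs $\frac\pi2H_{p_S}\xi_S$. Add one identity unit for the accumulator. This uses at most $\kappa n+1$ units.

For fixed $k$, distinct blocks read disjoint registers. The corresponding rows of $\tilde U$ therefore form a matrix of squared norm $\frac{\pi^2}4\,2^{k-\kappa}$. The accumulator is a separate coordinate, so

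$$
\|\tilde U\|^2\le\max\Big\{1,\ \frac{\pi^2}4\sum_{k=1}^\kappa2^{k-\kappa}\Big\}\le\frac{\pi^2}2 .
$$

Define $\tilde V$ as a composition of two linear maps.

1. The first applies (8) to each group of cosine units and keeps the accumulator value $\alpha$. Its rows are orthonormal, and its outputs are $\alpha$ and the numbers $\sqrt{p_S}\,\chi_S$.
2. The second copies the outputs with $p_S=2^\kappa$, if any, into the first registers and clears the other registers. It sets the accumulator to
$$
\alpha+\sum_S\frac{a_S}{\sqrt{p_S}}\,\big(\sqrt{p_S}\,\chi_S\big).
$$

The copying has norm at most 1, and the accumulator row has squared norm at most $1+\sum_Sa_S^2\le2$. Thus $\|\tilde V\|^2\le3<\pi^2/2$.

If $r+\kappa<q$, the new state is at level $r+\kappa$. Otherwise its accumulator equals $F$, and we stop. The total number of maps, which is the depth, is $\kappa+\lceil q/\kappa\rceil\le2\kappa$. ∎
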